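# Optimal Bernoulli Factories from Debiased Simulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Bernoulli factory turns flips of a coin with unknown bias $p$ into flips of a coin with bias exactly $f(p)$. For constant $f$, the best possible number of inputs per output is the entropy ratio $H(f(p))/H(p)$. Nacu and Peres (2005) asked whether this ratio can be approached for other functions. In this paper, we determine the optimal rate for every function that can be simulated at locally bounded expected cost. On an interval $\Theta$ of possible biases, it equals

$$
r(p)=\max\left\{\frac{H(f(p))}{H(p)},\ \sup_{q\in\Theta\setminus\{p\}}\frac{D(f(p)\,\|\,f(q))}{D(p\,\|\,q)}\right\},
$$

where $D$ is relative entropy. Our construction treats an approximate simulator as a plug-in estimator of the target law and removes its bias exactly. It has the following properties: (i) One factory attains the rate at all $p$ simultaneously. (ii) It needs no separate smoothness assumption. (iii) It extends to several dice with different costs. For $f(p)=Cp$ with $Cp\le1-\epsilon$, the optimal worst-case rate is $(C-1+\epsilon)/\epsilon$.

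## 1. Introduction

Many sampling algorithms must generate an event whose probability is a known function of probabilities that cannot be computed. The task arises in exact simulation (Łatuszyński et al., 2011) and in mechanism design (Dughmi et al., 2017). A procedure that solves it is called a *Bernoulli factory* (Keane and O'Brien, 1994).

In a typical application, each input flip is expensive and many outputs are needed. The relevant cost is then the long-run number of inputs per output. For fair output bits, von Neumann (1951) gave an exact procedure, and Elias (1972) and Peres (1992) reached the entropy limit by producing many outputs together. Nacu and Peres (2005, Question 2) asked whether the entropy limit can be approached for a general continuous $f$, uniformly on a closed interval of biases.

Existing results have three **limitations**. ***(i)*** The entropy-optimal constructions concern targets that do not depend on $p$. ***(ii)*** Factories for other targets generally produce one output at a time, and their cost guarantees exceed the known lower bounds even for linear $f$ (Huber, 2016). ***(iii)*** A Cramér–Rao-type lower bound (Mendo, 2019) can exceed the entropy ratio, but it has no general matching construction.

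In this paper, we identify the optimal rate and attain it. Our construction has parallels with the approach of Frauen et al. (2026) to ranking language models. They estimate a nonlinear map of categorical probabilities by a plug-in term plus an inverse-probability-weighted correction. They express the resulting variance through Jacobians and use that expression to allocate costly observations. We study a similar variance and allocation problem for an entire output distribution. The Jacobian variance tells us how much noise a plug-in simulator must add, and a rarely sampled correction makes its law exact. The correction must itself be a probability distribution for every possible bias. This requirement produces the supremum in the rate.

Our main **contributions** are: (i) We characterize the optimal rate by a linear program, with and without free randomness. (ii) We construct an exact factory that attains it. (iii) We answer the question of Nacu and Peres with a necessary and sufficient condition.

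## 2. Related work

**Bernoulli factories.** Keane and O'Brien (1994) characterized the functions that can be simulated. Nacu and Peres (2005) and Holtz et al. (2011) related smoothness to the tails of the running time, and Morina et al. (2022) treated rational functions of dice. For $f(p)=Cp\le1-\epsilon$, Huber (2016) proved an upper bound of $9.5C/\epsilon$ expected flips and a lower bound of $0.04C/\epsilon$. Huber (2019) lowered the upper constant to about $5.5$. Mendo (2019) gave order-optimal factories for a class of power series. Our Lemma A.3 is a quantitative form of the Bernstein-polynomial method of this literature. In contrast to these works, we obtain the exact cost per output when many outputs are required.

**Comparison of experiments.** Adding Gaussian noise to an efficient statistic is a standard way to imitate another experiment approximately (Le Cam, 1986). Exact conversion with fixed sample sizes and finitely many parameter values is governed by Rényi-type divergences (Mu et al., 2021; Farooq et al., 2024). Our conversion is exact, sequential, and valid on a continuum of parameters.

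**Debiasing and design.** Besides a Jacobian variance formula like that of Frauen et al. (2026), we use bias-cancelling combinations of Bernstein polynomials (Butzer, 1953) and the conversion of bounded unbiased estimators into coins (Łatuszyński et al., 2011). Our lower bound uses the classical arguments of Wald (1947) and Elias (1972). Linear programs with divergence constraints go back to sequential design (Chernoff, 1959). The new part of our result is that these constraints are also sufficient for exact simulation.

## 3. Problem setting

**Setting.** There are $K$ dice, each with finitely many faces and at least two. Die $i$ has an unknown probability vector $p_i$ and costs $c_i>0$ per roll. Rolls are independent. The parameter $p=(p_1,\dots,p_K)$ has positive entries and belongs to a known set $\Theta$. We assume that $\Theta$ is open in the product of simplices or, for a single coin, is any nondegenerate interval in $(0,1)$.

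The target is a known map $F$ from $\Theta$ to positive probability vectors on $d+1$ symbols. For two symbols, we write $F=(f,1-f)$. Entropy $H$ and relative entropy $D$ use natural logarithms.

**Factories.** At each step, a factory uses its history either to choose a die to roll or to emit a symbol. An *$n$-factory* halts almost surely and emits $n$ independent symbols with law $F(p)$, for every $p\in\Theta$. A *streaming factory* emits an infinite sequence of such symbols. We write $N_i$ for the number of rolls of die $i$ before the $n$-th output.

A *deterministic* factory has no randomness other than the dice, as in Nacu and Peres (2005). A *randomized* factory also has free independent random numbers, as in Huber (2016).

**Assumption 3.1 (Baseline).** *There is a randomized $1$-factory whose expected number of rolls $\beta(p)$ is locally bounded on $\Theta$.*

The baseline may be very inefficient. The assumption is necessary for any locally bounded cost, since an $n$-factory can be stopped at its first output.

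**Running example: doubling.** For $f(p)=2p$ on $\Theta=(0,0.4]$, the factory of Huber (2016) is a baseline.

**Research questions.** We study three questions.

> **① Rate (Sec. 4).** Which constraints must the numbers of rolls satisfy?
>
> **② Exact simulation (Sec. 5).** Can every allocation that satisfies them be realized?
>
> **③ Allocation (Sec. 6).** Can one factory achieve the best cost without knowing $p$?

## 4. The conversion rate

### 4.1 Motivation

**Why entropy is not enough.** The inputs must supply the randomness in the outputs. They must also supply all the evidence that the outputs contain about $p$. If the outputs distinguish $p$ from an alternative $q$, then the inputs must do so at least as well. Since the simulation is exact, this applies even to distant alternatives, whose likelihood is exponentially small.

### 4.2 Formulation of the rate

Let $W(p)$ be the set of allocations $w\in[0,\infty)^K$ such that

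$$
\sum_i w_iH(p_i)\ge H(F(p)), \tag{E}
$$

$$
\sum_i w_iD(p_i\|q_i)\ge D(F(p)\|F(q))\quad\text{for all }q\in\Theta. \tag{D}
$$

We define the *conversion rate* by

$$
r(p)=\min_{w\in W(p)}\sum_i c_iw_i .
$$

Let $r_{\rm rand}(p)$ be the minimum under (D) alone. For one coin of unit cost, $r$ is the formula in the abstract.

**Theorem 4.1 (Lower bound).** *For every $n$-factory with finite expected cost at $p$, the allocation $w_i=\mathbb E_p[N_i]/n$ satisfies (D). If the factory is deterministic, it also satisfies (E).*

*Proof.* See Appendix A.2.

**Interpretation.** We use coordinates that omit the last entry of each probability vector. Let $V_i=\mathrm{Diag}(p_i)-p_ip_i^\top$, let $\Sigma=\mathrm{Diag}(F)-FF^\top$, and let $J_i$ be the Jacobian of $F$ with respect to $p_i$. The Jacobian exists under Assumption 3.1 (Lemma A.1). For positive $w$, letting $q\to p$ in (D) gives

$$
\sum_i \frac{J_iV_iJ_i^\top}{w_i}\preceq\Sigma. \tag{1}
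$$

For binary outputs, the cheapest solution of (1) has $w_i\propto(J_iV_iJ_i^\top/c_i)^{1/2}$. This is the square-root allocation in Frauen et al. (2026). For one coin, (1) is the Cramér–Rao-type bound $w\ge f'(p)^2p(1-p)/[f(p)(1-f(p))]$. Section 7 shows that (D) can be strictly stronger.

## 5. Exact simulation by debiasing

### 5.1 Overview

**Why a plug-in simulator is not enough.** Let $Q_\phi$ be the multinomial law of the counts in $n$ draws from $\phi$. It suffices to sample counts $y\sim Q_{F(p)}$ and emit the symbols in uniformly random order. A plug-in simulator computes the empirical input frequencies $x$ and adds noise to $nF(x)$. Its law $\widetilde Q_p$ can be close to $Q_{F(p)}$, but it is biased.

**Debiased simulators.** For a small $\delta>0$, write

$$
Q_{F(p)}=(1-\delta)\,\widetilde Q_p+\delta\left[\widetilde Q_p+\frac{Q_{F(p)}-\widetilde Q_p}{\delta}\right]. \tag{2}
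$$

The bracket is the plug-in law plus an inverse-probability-weighted residual. We show that (D), with a little slack, makes the bracket nonnegative. We then sample it exactly at expected cost $o(n/\delta)$. Since it is selected with probability $\delta$, exactness adds only $o(n)$ to the cost.

### 5.2 Main result

Let $p_{\min}$ be the smallest face probability, and put $\bar\beta(p)=(1+\beta(p))/p_{\min}$.

**Theorem 5.1 (Feasible allocations are achievable).** *Suppose Assumption 3.1 holds. Fix $p_0\in\Theta$, $w\in W(p_0)$, and $\varepsilon>0$. There are a neighborhood $U_0$ of $p_0$ and, for all large $n$, a deterministic $n$-factory, exact on all of $\Theta$, such that*

$$
\mathbb E_p[N_i]\le n(w_i+2\varepsilon)+\big(o(n)+O(n)\mathbf 1\{p\notin U_0\}\big)\,\bar\beta(p)
$$

*for every $i$, uniformly in $p\in\Theta$. If $w$ satisfies only (D), the same holds with a randomized factory.*

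*Proof.* See Appendices A.3 and A.4.

**Interpretation.** The point $p_0$ is a guess for the unknown parameter. A good guess gives nearly the cost of $w$. A poor guess increases the cost but does not change the output law.

### 5.3 Implementation

Set $v_i=w_i+2\varepsilon$, $n_i=\lceil nv_i\rceil$, $\lambda=\log^2n$, and $\delta=n^{-1/4}$. Let $U$ be a small closed ball around $p_0$, and let $U_t$ be the concentric ball with $t$ times its radius, for $t>0$. Lemma A.2 shows that

$$
S(x)=\Sigma(x)-\sum_i J_i(x)V_i(x)J_i(x)^\top/v_i
$$

is positive definite on $U$. Fix a smooth function $\kappa$ with values in $[0,1]$ that equals $1$ on $U_{1/4}$ and $0$ outside $U_{1/2}$.

The factory runs Stage ① with probability $1-\delta$ and Stage ② otherwise. It then emits the resulting counts in uniformly random order.

**Stage ①: Plug-in simulation.** Roll die $i$ exactly $n_i$ times, obtaining frequencies $x$. With probability $1-\kappa(x)$, fall back on $n$ fresh runs of the baseline. Otherwise draw $y$ from the law $T(\cdot\mid x)$ that is proportional to the $\mathcal N(nF(x),nS(x))$ density on the integer points with

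$$
|y-nF(x)|\le\lambda^2\sqrt n .
$$

These points are valid count vectors for large $n$. The law of the counts from this stage is $\widetilde Q_p$.

**Stage ②: Correction.** Sample the bracket in (2) by the rejection procedure in Step 4 of Appendix A.4. Its acceptance probabilities depend on $p$ and are simulated by auxiliary factories.

For a deterministic factory, the order of the rolls in Stage ① supplies almost all the random bits that are needed.

## 6. Optimal allocation of rolls

Each factory in Theorem 5.1 is exact everywhere. We can therefore choose among them using a pilot sample without introducing bias.

**Theorem 6.1 (Optimal rate).** *Under Assumption 3.1, there is a deterministic streaming factory with*

$$
\lim_{n\to\infty}\frac1n\sum_i c_i\,\mathbb E_p[N_i]=r(p),
$$

*uniformly on compact subsets of $\Theta$. There is also a randomized streaming factory with limit $r_{\rm rand}(p)$, uniformly on compact subsets. No factory of the same type has a smaller cost per output at any $p$ and any $n$.*

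**Corollary 6.2 (The question of Nacu and Peres).** *Let $\Theta\subset(0,1)$ be a nondegenerate closed interval, and let $f:\Theta\to(0,1)$. Deterministic $n$-factories can approach $H(f(p))/H(p)$ expected flips per output, uniformly on $\Theta$, if and only if both of the following hold:*

1. *Some $1$-factory for $f$ has bounded expected cost.*
2. *For all $p,q\in\Theta$,*
$$\frac{D(f(p)\|f(q))}{H(f(p))}\le\frac{D(p\|q)}{H(p)}.$$

*Proofs.* See Appendix A.5.

## 7. Examples

We take unit costs. The calculations are in Appendix B.

• **Linear factories.** Let $f(p)=Cp$ with $C>1$, and let $\Theta$ be an interval with largest point $b=(1-\epsilon)/C$. For $p<b$,

$$
r(p)=r_{\rm rand}(p)=\frac{D(Cp\,\|\,1-\epsilon)}{D(p\,\|\,b)} .
$$

The maximum is $r(b)=(C-1+\epsilon)/\epsilon$. The entropy bound is unattainable at every $p$, and the Cramér–Rao bound is unattainable at every $p<b$. Table 1 shows the running example, for which the single-output guarantee $9.5C/\epsilon$ equals $95$.

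**Table 1. Flips per output for $f(p)=2p$ on $(0,0.4]$.**

| $p$ | Entropy bound | Cramér–Rao bound | Optimal rate |
|---|---|---|---|
| 0.10 | 1.54 | 2.25 | **3.68** |
| 0.25 | 1.23 | 3.00 | **4.48** |
| 0.40 | 0.74 | 6.00 | **6.00** |

• **Square root.** For $f(p)=\sqrt p$ on $(0,1)$, we have $r_{\rm rand}(p)=1/(2\sqrt p)$. This is half the cost of the factory of Mendo (2019). For $p>1/4$, the optimal factory emits more independent outputs than it consumes inputs.

• **Functions that attain the entropy bound.** Let $g$ be any $C^3$ function on a closed interval in $(0,1)$. Then $f=\frac12+sg$ satisfies Corollary 6.2 for all sufficiently small $|s|$.

• **Bernoulli race.** For $K\ge2$ coins and $F_i(p)=p_i/\sum_jp_j$ on $(0,1)^K$, we have $r_{\rm rand}(p)=K/\sum_jp_j$. The basic race of Dughmi et al. (2017), which flips uniformly chosen coins until one shows heads, is therefore exactly optimal.

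## 8. Discussion

We determined the long-run cost of exact simulation from unknown dice. The inputs must supply enough entropy and enough evidence against each alternative parameter. Debiasing a plug-in simulator shows that nothing more is required.

**Limitations and future work.** Our cost counts rolls and not computation. We have not optimized the $o(n)$ term, and the construction may need very large blocks. Our results also leave open the best cost of a single output, including the best constant for linear factories.

**Conclusion.** The entropy bound is the optimal rate for some nonconstant targets and fails for others. Whenever simulation at locally bounded expected cost is possible, the optimal rate is $r(p)$.

## Appendix A. Theoretical results

### A.1 Setup

Vectors and derivatives use the reduced coordinates of Section 4.2. Sums over symbols, and statements about all entries, include the omitted entry. We write $\mathsf D(x,q)=\sum_iD(x_i\|q_i)$, $J=(J_1,\dots,J_K)$, and $\Gamma=\mathrm{diag}(V_i/v_i)$.

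Constants may depend on $F$, $\Theta$, the baseline, $p_0$, $w$, and $\varepsilon$. They do not depend on $n$ or on the point of evaluation. The letter $\gamma$ denotes a positive constant that may change between occurrences.

We use three classical facts about random bits.

- **(R1)** (von Neumann, 1951). A fair bit can be produced from $O(1/p_{\min})$ expected rolls.
- **(R2)** (Knuth and Yao, 1976). Any known law on $m$ points can be sampled from fair bits so that more than $t$ bits are used with probability at most $m2^{-t}$.
- **(R3)** (Elias, 1972). A uniform element of a set of size $M$ yields a random number $\ell\le\log_2M$ of bits. They are independent and fair given $\ell$, and $\mathbb P(\ell=j)\le2^j/M$. To obtain them, split the set according to the binary expansion of $M$ and report the position within the block.

### A.2 Proof of Theorem 4.1

The transcript records all actions and rolls until the factory halts. Its probability is the product of the probabilities of the observed faces and a factor that does not depend on $p$. By Wald's identity, the relative entropy between its laws under $p$ and $q$ is $\sum_i\mathbb E_p[N_i]D(p_i\|q_i)$. The outputs are a function of the transcript, so this is at least $nD(F(p)\|F(q))$.

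For a deterministic factory, the extra factor equals one on possible transcripts. The transcript then has entropy $\sum_i\mathbb E_p[N_i]H(p_i)$, which is at least the output entropy $nH(F(p))$. ∎

### A.3 Auxiliary results

**Lemma A.1 (Regularity).** *On a small closed ball $U$ around $p_0$, the map $F$, extended if $p_0$ is an endpoint, has a Lipschitz Jacobian. There are $C^3$ maps $F_n$ on $U$ with $|F-F_n|=O(1/n)$, first and second derivatives $O(1)$, and third derivatives $O(n)$. On $U\cap\Theta$, the entry $F_{n,a}(p)$ is the probability that the baseline outputs $a$ within $n$ rolls.*

*Proof.* Define $F_n$ on $U\cap\Theta$ by the last sentence, and let $N$ be the number of rolls of the baseline. Markov's inequality gives $|F-F_n|=O(1/n)$.

Consider the log-likelihood of the transcript stopped after $N\wedge n$ rolls. Its gradient $Z$ is a stopped martingale with bounded increments. Hence $\mathbb E|Z|^2=O(\mathbb EN)=O(1)$ and $|Z|=O(n)$. Its second and third derivatives are $O(N\wedge n)$.

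Differentiating the finite sum that defines $F_n$ bounds the derivatives of orders one, two, and three by constant multiples of

$$
\mathbb E|Z|,\qquad \mathbb E\big[|Z|^2+N\big],\qquad \mathbb E\big[|Z|^3+n|Z|+N\big].
$$

These are $O(1)$, $O(1)$, and $O(n)$.

At an endpoint, extend $F$ and every $F_n$ by the same reflection $g(p_0-t)=\sum_{j=1}^4\alpha_jg(p_0+jt)$, where $\sum_j\alpha_j(-j)^k=1$ for $k=0,\dots,3$. This preserves all the bounds on a smaller ball. Finally, a uniform limit of maps with uniformly bounded first and second derivatives has a Lipschitz Jacobian. ∎

**Lemma A.2 (Stability).** *Let $w$ satisfy (D) at $p_0$. After shrinking $U$, the following hold for all $x\in U$, $q\in\Theta$, and symbols $a$:*

- *(a) $D(F(x)\|F(q))\le\sum_i(w_i+\varepsilon)D(x_i\|q_i)$.*
- *(b) $|\log(F_a(x)/F_a(q))|=O\big(\sqrt{\mathsf D(x,q)}+\mathsf D(x,q)\big)$.*
- *(c) $S(x)\succeq\gamma I$.*

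*Proof.* As $x,q\to p_0$, we have

$$
2D(F(x)\|F(q))=(x-q)^\top J^\top\Sigma^{-1}J(x-q)+o(|x-q|^2),
$$

$$
2D(x_i\|q_i)=(x_i-q_i)^\top V_i^{-1}(x_i-q_i)+o(|x-q|^2),
$$

with all matrices evaluated at $p_0$. Taking $x=p_0$ and using (D) gives

$$
J^\top\Sigma^{-1}J\preceq\mathrm{diag}(w_iV_i^{-1})\prec\Gamma^{-1}.
$$

At an endpoint of an interval, one direction suffices for this conclusion. It follows that $\|\Sigma^{-1/2}J\Gamma^{1/2}\|<1$, so $J\Gamma J^\top\prec\Sigma$ at $p_0$. Continuity gives (c).

The same expansions give (a) when $x$ and $q$ lie within some distance $s$ of $p_0$. In that region, (b) follows from Lipschitz continuity and Pinsker's inequality.

Now let $|q-p_0|\ge s$ and $|x-p_0|\le s/2$, and put $\ell(q)=1+\log(1/q_{\min})$. Constraint (D) at $p_0$ implies $\log(1/F_a(q))=O(\ell(q))$. We also have $\mathsf D(x,q)\ge\gamma\ell(q)$, by combining Pinsker's inequality with $\mathsf D(x,q)\ge\gamma\log(1/q_{\min})-O(1)$. This proves (b).

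Replacing $p_0$ by $x$ changes each divergence in (D) by $O(|x-p_0|\,\ell(q))$. For small enough $U$, the term $\varepsilon\mathsf D(x,q)$ absorbs these changes. This proves (a). ∎

For the next lemma, consider any finite collection of dice with joint parameter $u$ in a product $\mathcal P$ of closed simplices. Give die $i$ an integer *scale* $s_i\ge1$. A *scaled derivative* is a composition of operators $s_i^{-1/2}\partial$, where $\partial$ differentiates in a coordinate of die $i$.

**Lemma A.3 (Debiased coin).** *Let $g\in C^3(\mathcal P)$ satisfy $\eta\le g\le1-\eta$ with $\eta>0$, and let its third scaled derivatives be bounded by $L\ge1$. There is a randomized factory for a coin of bias $g(u)$ that rolls die $i$ an expected $O(s_iL^{2/3}/\eta)$ times. The constant depends only on the numbers of dice and faces.*

*Proof.* Shrink the $i$-th simplex about $u$ by the factor $L^{-1/3}s_i^{-1/2}$. Pulled back to $\mathcal P$, the restriction of $g$ and its third derivatives are bounded by one. Its quadratic Taylor polynomial is therefore bounded on $\mathcal P$ and has bounded coefficients. Thus the second scaled derivatives of $g$ are $O(L^{2/3})$.

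Let $\hat u_m$ be the frequencies from $ms_i$ rolls of each die $i$, and let $\mathcal B_mg(u)=\mathbb E_u[g(\hat u_m)]$. A derivative of this Bernstein polynomial is an average of the corresponding difference quotients of $g$, times a factor in $[0,1]$. Hence $\mathcal B_m$ does not increase the supremum norm of any derivative. Taylor's formula gives

$$
\|g-\mathcal B_mg\|_\infty=O(L^{2/3}/m),\qquad
\|g-(2\mathcal B_{2m}-\mathcal B_m)g\|_\infty=O(Lm^{-3/2}).
$$

In the second bound, the quadratic terms cancel exactly. That bound therefore uses only the third derivatives.

Set $m_j=64^jm$ and define

$$
g_1=g-\mathcal B_mg,\qquad g_{j+1}=g_j-(2\mathcal B_{2m_j}-\mathcal B_{m_j})g_j .
$$

The third scaled derivatives of $g_j$ are at most $4^jL$, so $\|g_{j+1}\|_\infty=O(128^{-j}Lm^{-3/2})$. Take $m$ to be a sufficiently large multiple of $L^{2/3}/\eta$, rounded up. Then $3\|g_j\|_\infty\le b_j:=\eta\,128^{-j}$ for all $j\ge1$.

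The variables $Z_j=2g_j(\hat u_{2m_j})-g_j(\hat u_{m_j})$ satisfy $|Z_j|\le b_j$ and $g=\mathcal B_mg+\sum_j\mathbb EZ_j$. Put $b=\sum_jb_j<\eta$, and choose one of the following branches.

- With probability $2b_j$, generate $Z_j$ and output heads with probability $\frac12+Z_j/(2b_j)$.
- With probability $1-2b$, generate $\hat u_m$ and output heads with probability $(g(\hat u_m)-b)/(1-2b)$.

All these probabilities lie in $[0,1]$, and the total probability of heads is $g(u)$. The expected number of rolls of die $i$ is at most $s_i(m+\sum_j6b_jm_j)=O(s_im)$. ∎

### A.4 Proof of Theorem 5.1

Let $P_p(x)$ be the probability of frequencies $x$ in Stage ①. Then $\widetilde Q_p(y)=Q_{F(p)}(y)\rho_y(p)$, where

$$
\rho_y(p)=\mathbb E_p[1-\kappa(x)]+\sum_x\kappa(x)\frac{P_p(x)T(y\mid x)}{Q_{F(p)}(y)} .
$$

We first extend $\rho_y$ to a smooth function to which Lemma A.3 applies. All bounds below are uniform in $y$.

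**Step 1: Auxiliary dice.** One baseline run is a roll of a die with parameter $\phi=F(p)$. For each $a\le d$, we also form a coin from $n$ baseline runs. It shows heads if some run uses more than $n$ rolls and outputs $a$. On $U\cap\Theta$, its bias is

$$
\xi_a=1-\big(1-F_a(p)+F_{n,a}(p)\big)^n\le1-\gamma .
$$

Let $\theta_n(t)$ be $1-(1-t)^{1/n}$ multiplied by a fixed smooth cutoff that equals one on $[0,1-\gamma]$ and vanishes near $1$. This function and its first three derivatives are $O(1/n)$. We apply it to $\xi$ entrywise. Let $\bar\kappa$ be smooth, with values in $[0,1]$, equal to one on $U_{3/4}$, and supported in the interior of $U$.

We now let $u=(p,\phi,\xi)$ range freely over the product $\mathcal P$ of closed simplices, and define

$$
\Phi(u)=\bar\kappa(p)\big(F_n(p)+\theta_n(\xi)\big)+(1-\bar\kappa(p))\,\phi .
$$

For large $n$, this is a probability vector. Call $u$ *genuine* if $p\in\Theta$ and $\phi,\xi$ are the true parameters of the auxiliary dice. Give $p$ and $\phi$ scale $n$, and give $\xi$ scale $1$. Lemma A.1 yields three properties.

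- At genuine points, $\Phi(u)=F(p)$.
- Whenever $p\in U_{3/4}$, we have $\Phi(u)=F(p)+O(1/n)$.
- The scaled derivatives of $\sqrt n\,\Phi$ of orders one to three are $O(1)$.

For $x\in U$ with $T(y\mid x)>0$, put

$$
\zeta=\sqrt n(x-p),\qquad A=nD(y/n\,\|\,\Phi),\qquad B=\sum_in_iD(x_i\|p_i),
$$

$$
\Lambda_{x,y}(u)=\frac{P_p(x)T(y\mid x)}{Q_\Phi(y)}=\frac{P_x(x)T(y\mid x)}{Q_{y/n}(y)}\,e^{A-B}.
$$

The last prefactor does not depend on $u$. It is at most $(n+1)^d$, because $y$ is a mode of $Q_{y/n}$.

**Step 2: Distant frequencies.** Let $u$ be genuine and $|\zeta|\ge\lambda^3$. Write $\mathsf D=\mathsf D(x,p)$. Then $n\mathsf D\ge\gamma\lambda^6$ and $B\asymp n\mathsf D$. By Lemma A.2(a,b) and the support of $T$,

$$
\begin{aligned}
A&=nD(F(x)\|F(p))+nD(y/n\|F(x))+\sum_a\big(y_a-nF_a(x)\big)\log\frac{F_a(x)}{F_a(p)}\\
&\le B-\varepsilon n\mathsf D+O\big(\lambda^4+\lambda^2\sqrt{n\mathsf D}+\lambda^2\sqrt n\,\mathsf D\big).
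\end{aligned}
$$

The error term is $o(n\mathsf D)$. Hence there is a constant $\gamma_0\in(0,1/2)$ such that, for large $n$,

$$
A\le(1-2\gamma_0)B. \tag{3}
$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $\chi_1=\chi(|\zeta|^2/\lambda^6)$ and $\chi_2=\chi(A-(1-2\gamma_0)B)$. Define

$$
\bar\rho_y(u)=\mathbb E_p[1-\kappa(x)]
+\underbrace{\sum_x\kappa(x)\Lambda_{x,y}\,\chi_1}_{\text{near part}}
+\underbrace{\sum_x\kappa(x)\Lambda_{x,y}\,(1-\chi_1)\chi_2}_{\text{far part}},
$$

where the sums run over $x\in U$ with $T(y\mid x)>0$. By (3), we have $\bar\rho_y(u)=\rho_y(p)$ at genuine points.

On the support of a far term, $B\ge\gamma\lambda^6$ and $A\le(1-2\gamma_0)B+2$. The entries of $x$ and $y/n$ are bounded below. Therefore all entries of $p$ and $\Phi$ are at least $\exp(-O(1+B/n))$ on that support. It follows that the derivatives of $A$, $B$, $\chi_1$, and $\chi_2$ of orders one to three are at most $n^{O(1)}e^{O(B/n)}$ there.

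Each far term and its first three derivatives are thus at most $n^{O(1)}e^{-\gamma_0B}$. In particular, the term extends by zero, as a $C^3$ function, to points where $A$ or $B$ is infinite. There are polynomially many $x$. So the far part and its first three derivatives are $O(1/n)$ throughout $\mathcal P$.

**Step 3: Nearby frequencies.** If $p\notin U_{3/4}$, the near part and $\kappa(p)$ both vanish for large $n$. Otherwise, consider $x$ with $|\zeta|\le2\lambda^3$ and $T(y\mid x)>0$. Then $z=(y-nF(p))/\sqrt n$ is $O(\lambda^3)$.

Let $\varphi_M$ denote the $\mathcal N(0,M)$ density, and let $\omega$ be the volume of a cell in the lattice of values of $\zeta$. Write $e_n$ for any quantity bounded by $\lambda^{O(1)}/\sqrt n$ in absolute value. With all matrices evaluated at $p$,

$$
\begin{aligned}
P_p(x)&=(1+e_n)\,\omega\,\varphi_\Gamma(\zeta),\\
Q_\Phi(y)&=(1+e_n)\,n^{-d/2}\varphi_\Sigma(z),\\
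T(y\mid x)&=(1+e_n)\,n^{-d/2}\varphi_S(z-J\zeta).
\end{aligned}
$$

The first two lines follow from Stirling's formula and $n\Phi=nF(p)+O(1)$. The third uses $\sqrt n(F(x)-F(p))=J\zeta+e_n$ and $S(x)=S(p)+e_n$. It also uses the following fact. A Riemann sum of mesh $O(n^{-1/2})$ for a Gaussian density equals $1+O(n^{-1/2})$, uniformly in the mean and over compact sets of positive definite covariances.

Since $\Sigma=S+J\Gamma J^\top$, Bayes' formula gives

$$
\Lambda_{x,y}=(1+e_n)\,\omega\,\varphi_M\big(\zeta-\Gamma J^\top\Sigma^{-1}z\big),\qquad M=(\Gamma^{-1}+J^\top S^{-1}J)^{-1}.
$$

The sum of these terms is at most $1+e_n$. As $\kappa(x)=\kappa(p)+e_n$, the near part is at most $\kappa(p)+e_n$.

Suppose also that $|z|\le2\lambda$. Then every lattice point with $|\zeta|\le\gamma\lambda^2$ has $T(y\mid x)>0$ and $\chi_1=1$. The Gaussian above has mean $O(\lambda)$, so the other lattice points have negligible total mass. In this case, the near part equals $\kappa(p)+e_n$.

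Finally, $\mathbb E_p[1-\kappa(x)]=1-\kappa(p)+O(n^{-1/2})$, and $e_n=o(\delta)$. For large $n$, we conclude that throughout $\mathcal P$,

$$
0\le\bar\rho_y\le1+\frac\delta2,\qquad\text{and}\qquad
\bar\rho_y\ge1-\frac\delta2\quad\text{if }|y-n\Phi|\le\lambda\sqrt n. \tag{4}
$$

On the support of a near term, the scaled derivatives of $A-B$ and $\chi_1$ of orders one to three are $O(\lambda^3)$. The corresponding values $\Lambda_{x,y}$ have a bounded sum. The Bernstein polynomial $\mathbb E_p[1-\kappa(x)]$ has bounded derivatives. Together with Step 2, this gives

$$
\text{all scaled derivatives of }\bar\rho_y\text{ of order at most three are }O(\lambda^9). \tag{5}
$$

**Step 4: Sampling the correction.** Put

$$
\sigma_y=\frac{1-(1-\delta)\bar\rho_y}{\delta}.
$$

At genuine points, the bracket in (2) equals $Q_{F(p)}(y)\sigma_y$, and these numbers sum to one. By (4), we have $\frac12\le\sigma_y\le1/\delta$ everywhere. We also have $\sigma_y\le\frac32$ when $|y-n\Phi|\le\lambda\sqrt n$.

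The remaining $y$ require a proposal with heavier tails. Choose a symbol $a$ uniformly. Run the baseline repeatedly, keeping every output $a$ and keeping each other output with probability $e^{-1/\sqrt n}$. Stop when $n$ outputs have been kept. This takes $O(n)$ expected runs. The counts have law $G(y)=Q_{F(p)}(y)h_y$, where

$$
h_y(u)=\frac1{d+1}\sum_a\frac{e^{y_a/\sqrt n}}{\big(1+\Phi_a(e^{1/\sqrt n}-1)\big)^n}
$$

is evaluated at the genuine point.

The logarithm of the $a$-th summand is $(y_a-n\Phi_a)/\sqrt n+O(1)$, and its scaled derivatives of orders one to three are bounded. Since $\sum_a(y_a-n\Phi_a)=0$, we get

$$
\gamma\exp\big(\gamma|y-n\Phi|/\sqrt n\big)\le h_y\le e^{\sqrt n}.
$$

Set $\psi_y=1/(1+h_y/n^2)$. Both $\psi_y$ and $\log\psi_y$ have bounded scaled derivatives of orders one to three. If $|y-n\Phi|>\lambda\sqrt n$, then $\psi_y\le\delta$ for large $n$. Consequently, on all of $\mathcal P$,

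$$
g^{(1)}_y=\tfrac18+\tfrac12\psi_y\big(\sigma_y-\tfrac14\big)\in\big[\tfrac18,\tfrac34\big],\qquad
g^{(2)}_y=\delta\big(\sigma_y-\tfrac14\big)\in\big[\tfrac\delta4,1-\tfrac\delta4\big].
$$

Stage ② repeats the following round, using fresh rolls throughout, until it accepts.

- With probability $\frac12$, draw $y\sim Q_{F(p)}$ using the baseline. Accept if a coin of bias $g^{(1)}_y$ shows heads.
- With probability $1/(2n^2\delta)$, draw $y\sim G$. Accept if independent coins of biases $g^{(2)}_y$ and $\psi_y/2$ both show heads.
- Otherwise, reject.

Because $h_y\psi_y/n^2=1-\psi_y$, one round accepts $y$ with probability

$$
\frac{Q_{F(p)}(y)}4\Big[\tfrac14+\psi_y\big(\sigma_y-\tfrac14\big)+(1-\psi_y)\big(\sigma_y-\tfrac14\big)\Big]=\frac{Q_{F(p)}(y)\,\sigma_y}{4}.
$$

So Stage ② takes four rounds in expectation and samples the bracket in (2). The factory is therefore exact for every $p\in\Theta$.

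**Step 5: Cost.** Call one input roll or one baseline run a *unit*. Each unit uses at most $1+\beta(p)$ expected rolls, conditionally on the past. With our scales, Lemma A.3 uses $O(nL^{2/3}/\eta)$ expected units. We apply it three times.

- By (5), the coin $g_y^{(1)}$ has $L=O(\lambda^9/\delta)$ and $\eta=1/8$. It costs $O(n\lambda^6\delta^{-2/3})$ units.
- The coin $g_y^{(2)}$ has $L=O(\lambda^9)$ and $\eta=\delta/4$. It costs $O(n\lambda^6/\delta)$ units.
- For $\psi_y/2$, require heads from $k=\lceil\sqrt n\rceil$ independent coins of bias $(\psi_y/2)^{1/k}$. This bias lies in $[\gamma,1-\gamma/\sqrt n]$ and has $L=O(1)$. The total cost is $O(n^2)$ units.

The last two coins are needed with probability $1/(2n^2\delta)$ per round. Stage ② is selected with probability $\delta$, so it contributes

$$
O\big(n\lambda^6\delta^{1/3}\big)=O\big(n^{11/12}\log^{12}n\big)=o(n)
$$

expected units.

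Take $U_0$ to be the interior of $U_{1/8}$. For $p\in U_0$, Stage ① falls back with probability $O(1/n)$, by Chebyshev's inequality. For other $p$, the fallback costs at most $n$ units. This proves the theorem for randomized factories.

**Step 6: Removing the free randomness.** Consider Stage ② and the fallback, each including the emission of its outputs. Given the previous actions and rolls, the next action has a law on a fixed finite set, and this law does not depend on $p$. By (R1) and (R2), we can sample each action using $O(1/p_{\min})$ expected fresh rolls. We treat the initial choice of stage in the same way. The factor $\bar\beta(p)$ covers these costs.

It remains to sample, given $x$ in Stage ①, either the instruction to fall back or the complete output sequence. If $x\notin U$, there is nothing to sample. For $x\in U$, this is one draw from a known law whose support has size

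$$
m\le\exp\big(nH(F(x))+o(n)\big).
$$

Given $x$, the sequence of input rolls is uniform on a set of size

$$
M_x=\exp\Big(\sum_in_iH(x_i)-O(\log n)\Big).
$$

By (E) and the slack in $v$, we may choose $U$ at the outset so that $\sum_iv_iH(x_i)\ge H(F(x))+\gamma$ on $U$. Then $m/M_x\le e^{-\gamma n}$ for large $n$.

Extract bits from the order of the rolls by (R3), and extend them as needed by (R1). The resulting bit stream is fair and independent of $(x,\ell)$. Use it in (R2). The expected number of bits needed beyond the first $\ell$ is at most

$$
\sum_{0\le j\le\log_2M_x}\frac{2^j}{M_x}\cdot2m2^{-j}=O(ne^{-\gamma n}).
$$

This completes the proof. ∎

### A.5 Proofs of Theorem 6.1 and Corollary 6.2

We treat $r$. The argument for $r_{\rm rand}$ is the same without (E).

Theorem 4.1, applied to the baseline, gives locally bounded solutions of (D). Increasing them to satisfy (E) shows that $r$ is locally bounded. The minimum defining $r$ is attained, since $W(p)$ is closed and all costs are positive. By continuity of $F$, a limit of allocations feasible at $p^{(j)}\to p$ is feasible at $p$. Hence $r$ is lower semicontinuous.

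Fix a compact set $\Theta'\subset\Theta$ and $\varepsilon>0$. At each $p_0\in\Theta'$, apply Theorem 5.1 to an optimal allocation. Shrink $U_0$ so that $r(p)\ge r(p_0)-\varepsilon$ on $U_0\cap\Theta$. Finitely many of these open balls cover $\Theta'$.

This cover has a positive Lebesgue number. A pilot sample of fixed size can therefore select a ball containing $p$ with arbitrarily small failure probability, uniformly on $\Theta'$. Run the selected factory on fresh rolls. The output is exact conditionally on the pilot, for every $p\in\Theta$.

Since $\bar\beta$ is bounded on $\Theta'$, a wrong selection costs $O(n)$ there. Choose the pilot so large that wrong selections contribute at most $\varepsilon n$. For all large $n$, the expected cost on $\Theta'$ is then at most

$$
n\Big(r(p)+\big(3+2\textstyle\sum_ic_i\big)\varepsilon\Big).
$$

Let $\Theta'$ exhaust $\Theta$ and let $\varepsilon\to0$, both sufficiently slowly with $n$. For small $n$, use the baseline, made deterministic as in Step 6. We obtain $n$-factories of locally bounded cost whose cost per output converges to $r$ uniformly on compact sets.

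Concatenate these factories with block lengths $1,2,3,\dots$. The blocks needed for the first $n$ outputs have total length $n+O(\sqrt n)$, so the streaming factory has the same limit. Theorem 4.1 gives optimality. This proves Theorem 6.1.

For Corollary 6.2, uniform approximation of the entropy ratio implies condition 1 by stopping at the first output. It implies condition 2 by Theorem 4.1. Conversely, condition 1 gives Assumption 3.1, and condition 2 says that $r(p)=H(f(p))/H(p)$. Theorem 6.1 then applies on the compact set $\Theta$. ∎

## Appendix B. Derivation of the examples

For one coin, $\partial_qD(p\|q)=(q-p)/[q(1-q)]$. Hence $D(f(p)\|f(q))/D(p\|q)$ is the average of

$$
k_p(t)=f'(t)\,\frac{f(t)-f(p)}{t-p}\,\frac{t(1-t)}{f(t)(1-f(t))}
$$

over $t$ between $p$ and $q$, with weight $|t-p|/[t(1-t)]$.

**Linear factories.** Here $k_p(t)=C(1-t)/(1-Ct)$, which is strictly increasing and exceeds $C$. For $p<b$, the average is largest at $q=b$. It then lies strictly between the Cramér–Rao value $k_p(p)$ and $k_p(b)=(C-1+\epsilon)/\epsilon$. For $p=b$, the supremum is $k_p(b)$. Concavity gives $H(Cp)\le CH(p)$, so (E) is never binding.

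**Square root.** Here $k_p(t)=(1+\sqrt t)/[2(\sqrt t+\sqrt p)]$ is decreasing. The weight is not integrable at zero, so the supremum of the averages is $k_p(0+)=1/(2\sqrt p)$. The factory of Mendo (2019), with expected cost $1/\sqrt p$, is a baseline.

**Functions that attain the entropy bound.** Extend $g$ to a $C^3$ function on $[0,1]$. For small $|s|$, Lemma A.3 gives a baseline of bounded cost. We have $k_p(t)=O(s^2)$ uniformly on the interval, while $H(f(p))/H(p)\ge H(f(p))/\log2\to1$. Thus condition 2 holds.

**Bernoulli race.** Let $q_i\to0$ in (D), with the other coordinates fixed. Comparing the coefficients of $\log(1/q_i)$ gives $w_ip_i\ge F_i(p)$, that is, $w_i\ge1/\sum_jp_j$. The basic race flips each coin exactly this many times in expectation.
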